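\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Teams of memoryless learners]{Teams of memoryless learners,
symmetric means and the Bernoulli--Laplace model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast $k$ memoryless learners find the right concept if no
two of them may hold the same guess. This leads to the spectral gap of
the Bernoulli--Laplace model with arbitrary site-dependent rates. We
show that the gap is a monotone and concave function of the rates. We
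determine it within a factor less than two, with best possible
constants, for all rates and all $k$; a ratio of elementary symmetric
functions takes the place of the harmonic mean. We also find its exact
first-order asymptotics, uniformly in the rates. For random overlaps
this gives the learning rate of the team, which can grow faster than
linearly in $k$.
\end{abstract}
\maketitle

\section*{Introduction}
This paper starts from the \emph{memoryless learner algorithm}, as
analyzed by Komarova and Rivin \cite{kr}. A student must identify the
teacher's concept among $R_1,\dots,R_n$; say it is $R_n$. While his
guess is $R_i$, each example refutes it with probability $x_i=1-a_i$,
where $a_i$ is the overlap of $R_i$ with $R_n$. Thus $x_n=0$. After a
refutation he draws a new guess at random. Most of his time goes to
wrong concepts which are hard to refute, and several independent
students would often be testing the same one. So we ask:
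\begin{quote}
\emph{How fast does a team of $k$ memoryless learners find the right
concept, if no two of them are allowed to hold the same guess?}
\end{quote}
We work in continuous time. Each student receives his own stream of
examples, at rate one. When refuted, he draws one of the $n$ concepts
uniformly, and switches to it if nobody holds it. The team starts from
a uniformly random set of $k$ wrong concepts, and succeeds when one of
its members reaches $R_n$. The answer is as follows.\footnote{Numbers in
square brackets point to the corresponding statements in the text.}

\begin{itheorem}{\bf [\ref{time}, \ref{random}]}\label{A}
Let $t_\Delta$ be the time the team needs to succeed with probability
$1-\Delta$. There is a rate $\gamma_k$, depending on the overlaps, such
that
$$|\log\Delta|-\log(k+1)\le \gamma_k t_\Delta\le|\log\Delta|.$$
Suppose that $x_1,\dots,x_{n-1}$ are independent, with a density $f$ on
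$[0,1]$ such that $f(x)\sim cx^\beta$ at $0$, where $c>0$. If
$k\to\infty$ and $k/n\to0$, then, in probability,
\begin{itemize}
\item $\displaystyle\gamma_k\sim\frac{k}{cn\log(n/k)}$ if $\beta=0$;
\item $\displaystyle\gamma_k\sim\frac{k}{n\,\E(1/x)}$ if $\beta>0$;
\item $\displaystyle\gamma_k\sim
\left(\frac{\sin(\pi|\beta|)}{c\pi}\,\frac kn\right)^{1/(1+\beta)}$
if $-1<\beta<0$.
\end{itemize}
\end{itheorem}

For $k$ independent students the corresponding rate is $k\gamma_1$. The
team is never slower than that, and when $\beta<0$ its rate is larger
by a factor of order $k^{|\beta|/(1+\beta)}$.

\subsection*{Notation}
We write $a\sim b$ if $a/b\to1$. Throughout, $[n]=\{1,\dots,n\}$ and
$$N=n-1,\qquad 1\le k\le N,\qquad M=n-k.$$
The set $S-i+j$ is $S$ with $i$ replaced by $j$. Except in Theorem
\ref{D} and Sections \ref{prelim} and \ref{inner}, we assume that
$x_1,\dots,x_N$ are positive and that $0\le x_n\le x_i$ for all $i$. We
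put $y_i=1/x_i$, and $e_r$ denotes the $r$-th elementary symmetric
function of $y_1,\dots,y_N$. Note that the smallest rate does not enter
$e_r$.

\subsection*{The spectral gap and symmetric means}
The set $S$ of current guesses jumps to $S-i+j$ at rate $x_i/n$, for
each $i\in S$ and $j\notin S$. For general $x_n\geq 0$ this chain is known as the
\emph{inhomogeneous Bernoulli--Laplace model} \cite{cdp}, and
$\gamma_k=\gamma_k(x)$ is its spectral gap. For $k=1$ it is shown in
\cite{kr} that the gap is the smallest root of $p'$, where
$p(t)=(t-x_1)\cdots(t-x_n)$, and that if $x_n=0$ then $N\gamma_1$ lies
between the harmonic mean $N/e_1$ and one half of it. That proof uses
the fact that the generator is a diagonal matrix plus a matrix of rank
one, a structure which is lost for general $k$.
\begin{quote}
\textbf{Question 1:} What replaces the harmonic mean when $k>1$?
\end{quote}

\begin{itheorem}{\bf [\ref{two}]}\label{B}
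For all $n$, $k$ and all rates,
$$
\frac{n-k+1}{2n}\left(x_n+\frac{e_{k-1}}{e_k}\right)\le\gamma_k\le
\frac{n-k}{n}\left(x_n+\frac{e_{k-1}}{e_k}\right).
$$
Both constants are best possible for every $n$ and $k$.
\end{itheorem}

The factor between the two bounds disappears when there are many sites
whose occupation is uncertain. For $k<N$ define $\theta,\sigma>0$ by
\begin{equation}\label{theta}
\sum_{i=1}^N\frac{\theta}{\theta+x_i}=k,\qquad
\sigma^2=\sum_{i=1}^N\frac{\theta x_i}{(\theta+x_i)^2}.
\end{equation}

\begin{itheorem}{\bf [\ref{asym}]}\label{C}
As $\sigma\to\infty$, uniformly in $n$, $k$ and the rates,
$$\gamma_k=\left(1-\frac kn\right)(x_n+\theta)
\left(1+O\left(\frac{\log\sigma}{\sigma}\right)\right).$$
\end{itheorem}

Raising one of the rates changes the stationary distribution, so the
usual variational formula does not tell us which way the gap moves.
\begin{quote}
\textbf{Question 2:} Does $\gamma_k$ itself behave like a mean of
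$x_1,\dots,x_n$?
\end{quote}

\begin{itheorem}{\bf [\ref{mean}]}\label{D}
On signed measures of total mass zero, the generator is self-adjoint
for an explicit inner product which does not depend on the rates. Every
relaxation rate of the chain is nondecreasing in every $x_i$. The gap
is a symmetric, homogeneous, concave function of $x$, and
$\min_i x_i\le\gamma_k\le\frac1n\sum_i x_i$.
\end{itheorem}

For equal rates the whole spectrum is classical; see \cite{ds}. Caputo,
Dai Pra and Posta \cite{cdp} proved entropy decay, and hence a lower
bound on the gap, when the largest rate is less than twice the
smallest. Fathi and Maas \cite{fm} obtained curvature bounds under a
hypothesis of the same kind. Other dynamics with the same stationary
distribution were treated by Caputo \cite{cap} (heat-bath rates, bounded
disorder) and by Gaudilli\`ere and Reygner \cite{gr} (Metropolis rates,
arbitrary disorder). The latter point out that the bound of \cite{cdp}
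cannot persist under strong disorder. To our knowledge, even the order
of $\gamma_k$ was not known for general rates and general $k$.

\subsection*{From the derivative to the Wronskian}
The lower bounds above come from an exact identity. One of its forms
extends the equation $p'(\gamma_1)=0$ to all $k$.

\begin{itheorem}{\bf [\ref{wronski}, \ref{coupling}]}\label{E}
Let $x_n=0$. There is a monic polynomial $q$ of degree $k$ such that
$t^{k-1}p(t)/q(t)^2$ has a rational antiderivative, and $\gamma_k$ is
$(n-k+1)/n$ times the sum of the roots of $q$.
\end{itheorem}

The ideas behind this identity come from integrable systems. In
symmetric form our generator is, up to a factor, the $p+ip$ pairing
Hamiltonian on its Moore--Read line, which is solved by the Bethe
ansatz in \cite{ilsz,dilsz}. The operators $\Gamma_i$ below are Gaudin's
Hamiltonians \cite{gaudin}. The passage from Gaudin models to Wronskians
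is well known \cite{sv}, and positivity in the Wronski problem is the
subject of \cite{kp}. We do not rely on the results of these papers.
What we add is a formula for the two solutions in terms of moments of
the quasi-stationary distribution. It lets us use the theory of
negative dependence of Borcea, Br\"and\'en and Liggett \cite{bbl} to
turn the identity into sharp inequalities.

Section \ref{gen} sets up the generators and their symmetries. Section
\ref{poly} derives the Wronskian identity, Section \ref{gap} locates the
spectral gap, and Section \ref{learn} returns to the learners. The
negative dependence which we need is proved in Appendix \ref{app}.

\section{A class of Markov generators}\label{gen}
\subsection{Preliminaries}\label{prelim}
Functions are column vectors and measures are row vectors. Let
$\eta_i(S)$ be the indicator of $i\in S$, and put
$$X(S)=\sum_{i\in S}x_i,\qquad d(S,S')=|S\setminus S'|.$$
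On functions of $k$-subsets of $[n]$ define
$$
Z=\sum_{i=1}^nx_iZ_i,\qquad
Z_i\phi(S)=\eta_i(S)\sum_{j\in[n]\setminus S}
\bigl(\phi(S)-\phi(S-i+j)\bigr).
$$
The generator of our chain is $-Z/n$. For $k=1$, $Z/n$ is the matrix
called $B$ in \cite{kr}. If all rates are positive, the chain is
reversible for the probability measure
$\pi(S)\propto\prod_{i\in S}x_i^{-1}$.

Since $Z\one=0$, the map $\xi\mapsto\xi Z/n$ preserves the space $V$ of
row vectors with sum zero. We call its eigenvalues on $V$ the
\emph{relaxation rates}. They are the eigenvalues of $Z/n$ with one zero
removed, or equivalently its eigenvalues on functions modulo constants.
We shall see that they are real, and $\gamma_k$ is the smallest of them.

\subsection{An inner product made of harmonic numbers}\label{inner}
Let $\ell(d)=1+\frac12+\dots+\frac1d$, with $\ell(0)=0$, and put
$$R(S,S')=\frac1{1+d(S,S')},\qquad G(S,S')=-\ell(d(S,S')).$$

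\begin{lemma}\label{pd}
The matrix $R$ is positive definite, and $G$ is positive definite
on~$V$.
\end{lemma}
\begin{proof}
For $0<s<1$ the matrix $s^{d(S,S')}$ is a principal submatrix of the
$n$-th tensor power of
$\left(\begin{smallmatrix}1&\sqrt s\\ \sqrt s&1\end{smallmatrix}\right)$,
so it is positive definite. Now use
$$\frac1{1+d}=\int_0^1s^d\,ds,\qquad
-\ell(d)=\int_0^1\frac{s^d-1}{1-s}\,ds,$$
and note that a constant matrix gives the zero form on $V$.
\end{proof}

\begin{theorem}\label{mean}
Equip $V$ with the inner product
$\langle\xi,\zeta\rangle=\xi G\zeta^T$. Then for all $x\in\mathbb R^n$,
\begin{equation}\label{form}
\langle\xi Z,\zeta\rangle=(M+1)\sum_{S,S'}\xi(S)\zeta(S')
\frac{X(S\cap S')}{1+d(S,S')}.
\end{equation}
The relaxation rates are real and, when listed in increasing order,
nondecreasing in each $x_i$. The function $\gamma_k$ is symmetric,
positively homogeneous and concave on $\mathbb R^n$, and
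$\min_ix_i\le\gamma_k\le\frac1n\sum_ix_i$.
\end{theorem}
\begin{proof}
Write $d=d(S,S')$. The entry $(Z_iG)(S,S')$ vanishes if $i\notin S$.
Otherwise, $d$ of the $M$ destinations $j$ lie in $S'$. If $i\notin S'$,
these moves lower the distance by one and the others preserve it, so the
entry is $d(\ell(d-1)-\ell(d))=-1$. If $i\in S'$, these moves preserve
the distance and the others raise it by one, so the entry is
$(M-d)/(d+1)$. In all cases
$$(Z_iG)(S,S')=(M+1)\eta_i(S)R(S,S')\eta_i(S')-\eta_i(S).$$
The last term disappears when summed against $\zeta(S')$, which proves
(\ref{form}).

By Lemma \ref{pd}, each $Z_i$ is therefore self-adjoint and positive
semidefinite on $V$. Monotonicity follows from the min-max principle.
Moreover, $n\gamma_k=\min_\xi\langle\xi Z,\xi\rangle/\langle\xi,\xi\rangle$
is a minimum of linear functions of $x$, so it is homogeneous and
concave. Symmetry is clear. If all $x_i=1$, the eigenvalues of $Z$ are
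$j(n-j+1)$, $0\le j\le\min(k,M)$, with $0$ simple \cite{ds}, and so
$\gamma_k(1,\dots,1)=1$. For nonnegative rates the two final inequalities now
follow, the first by monotonicity and the second by concavity and
symmetry; it is for such rates that they are asserted.
\end{proof}

\subsection{The absorbed chain}
We now stop the chain when it reaches the site $n$. In this subsection
and in Section \ref{poly}, all sets are subsets of $[N]$,
$\bar S=[N]\setminus S$, and $R$ is restricted to $k$-subsets of $[N]$.
Let $P_{ij}$ be the operator which transposes the sites $i$ and $j$. The
block of $Z$ indexed by the sets not containing $n$ is
$$K=\sum_{i=1}^Nx_iK_i,\qquad
K_i=\eta_i+\sum_{j\in[N],\,j\ne i}\eta_i(I-P_{ij}).$$
Explicitly,
$K_i\phi(S)=\eta_i(S)\bigl(M\phi(S)-\sum_{j\in\bar S}\phi(S-i+j)\bigr)$.
The matrix $K$ does not depend on $x_n$.

\begin{lemma}\label{KR}
The matrix $K_iR$ is symmetric. With $d=d(S,S')$,
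$$(K_iR)(S,S')=\frac{(M+1)\,\eta_i(S)\eta_i(S')}{(d+1)(d+2)}.$$
\end{lemma}
\begin{proof}
Count as before, now with $M-1$ destinations. For $i\in S\setminus S'$
the entry is $\frac M{d+1}-\frac dd-\frac{M-1-d}{d+1}=0$. For
$i\in S\cap S'$ it is
$\frac M{d+1}-\frac d{d+1}-\frac{M-1-d}{d+2}
=\frac{M+1}{d+1}-\frac{M+1}{d+2}$.
\end{proof}

Let $Y$ be the diagonal matrix with entries $\prod_{i\in S}y_i$. The
matrix $RY$ has positive entries. Let $\nu$ be its left Perron
eigenvector, normalized to be a probability measure; it depends
continuously on the rates. Until Section \ref{learn}, and in the
Appendix, $\bS$ is a random set with law $\nu$, the symbol $\E$ refers
to this law, and $\rho_i=\E(\eta_i)$. Put
$$L_{ij}=(x_i\eta_i+x_j\eta_j)(I-P_{ij}).$$

\begin{lemma}\label{perron}
The smallest eigenvalue of $K$ is $\lambda=\E(X)$. We have
$\nu K=\lambda\nu$ and $Kh=\lambda h$, where
\begin{equation}\label{h}
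h(S)=\E\left(\frac1{1+|S\setminus\bS|}\right),\qquad
\frac1{k+1}\le h\le1.
\end{equation}
If $x_1,\dots,x_N$ are distinct, then for every $i\in[N]$ and every
function $\phi$,
\begin{equation}\label{gaudin}
\E\Bigl(\sum_{j\ne i}\frac{L_{ij}\phi}{x_i-x_j}
+(\eta_i-\rho_i)\phi\Bigr)=0.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\Gamma$ is a matrix such that $\Gamma R$ and $Y\Gamma$ are
both symmetric. Then $\Gamma RY=R\Gamma^TY=RY\Gamma$. The Perron
eigenvalue of $RY$ is simple, so $\nu\Gamma$ is a multiple of $\nu$, and
the multiple is $\nu\Gamma\one$.

By detailed balance each $YL_{ij}$ is symmetric. As
$K=X+\sum_{i<j}L_{ij}$, the observation applies to $\Gamma=K$, by Lemma
\ref{KR}. This gives $\nu K=\E(X)\nu$. The eigenvalues of $K$ are real,
its off-diagonal entries are nonpositive, and $\nu$ is positive, so this
is the smallest eigenvalue. Next, $h=R\nu^T$, and
$Kh=RK^T\nu^T=\lambda h$.

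Finally, since $(\eta_i+\eta_j)(I-P_{ij})=I-P_{ij}$, we have
$$\Gamma_i:=\eta_i+\sum_{j\ne i}\frac{L_{ij}}{x_i-x_j}
=K_i+\sum_{j\ne i}\frac{x_j}{x_i-x_j}(I-P_{ij}).$$
The first expression shows that $Y\Gamma_i$ is symmetric. The second
shows that $\Gamma_iR$ is symmetric, because $P_{ij}$ is symmetric and
commutes with $R$. Hence $\nu\Gamma_i=\rho_i\nu$, which is
(\ref{gaudin}).
\end{proof}

Thus $\nu$ is the quasi-stationary distribution of the absorbed chain.

\begin{remark}[Duality]\label{dual}
The relations (\ref{gaudin}) keep their form under the substitution
$$(\bS,\,k,\,M,\,x_i,\,\rho_i)\longmapsto
(\bar\bS,\,N-k,\,k+1,\,y_i,\,1-\rho_i).$$
Indeed, $L_{ij}$ is multiplied by $y_iy_j$, the difference $x_i-x_j$ by
$-y_iy_j$, and $\eta_i-\rho_i$ by $-1$.
\end{remark}

\section{A pair of polynomials}\label{poly}
Define
$$
\Phi(z)=\E\prod_{i\in\bS}(1+zx_i)=\sum_a\Phi_az^a,\qquad
\bar\Phi(z)=\E\prod_{i\in\bar\bS}(1+zy_i)=\sum_b\bar\Phi_bz^b,
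$$
and rescale the coefficients:
$$A_a=\Phi_a\Big/\binom{M+a}a,\qquad
B_b=\bar\Phi_b\Big/\binom{k+1+b}b.$$
These numbers are nonnegative, $A_0=B_0=1$, and
\begin{equation}\label{A1}
\lambda=(M+1)A_1.
\end{equation}

\subsection{The differential equation}
Let $\delta=z\,d/dz$.

\begin{lemma}\label{ode}
Both $A(z)=\sum_aA_az^a$ and $B(z)=\sum_bB_bz^{-b-1}$ solve
\begin{equation}\label{odeq}
(\delta+1)(k-\delta)u=\sum_{i=1}^N\frac{(\delta+\rho_i)u}{1+zx_i}.
\end{equation}
\end{lemma}
\begin{proof}
By continuity we may assume that the rates are distinct. Apply
(\ref{gaudin}) to $\phi(S)=\prod_{l\in S}(1+zx_l)$. If $i\in S$, each of
the $M-1$ sites $j\in\bar S$ contributes $zx_i\phi(S-i)$ to the sum over
$j$. If $i\notin S$, each $j\in S$ contributes $-zx_j\phi(S-j)$, for a
total of $-\delta\phi(S)$. The other terms vanish. Put
$\Psi_i(z)=\E(\eta_i\,\phi(\bS-i))=\sum_a\Psi_{i,a}z^a$, so that
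$\E(\eta_i\phi)=(1+zx_i)\Psi_i$. Then (\ref{gaudin}) reads
$$(M-1)zx_i\Psi_i+(\delta+1)\bigl((1+zx_i)\Psi_i\bigr)
=(\delta+\rho_i)\Phi.$$
In terms of coefficients, with $\Psi_{i,-1}=0$,
\begin{equation}\label{rec}
(a+1)\Psi_{i,a}+(M+a)x_i\Psi_{i,a-1}=(a+\rho_i)\Phi_a.
\end{equation}
Let $\psi_i(z)=\sum_a(a+1)\Psi_{i,a}z^a/\binom{M+a}a$. Since
$(M+a)/\binom{M+a}a=a/\binom{M+a-1}{a-1}$ for $a\geq1$, equation
(\ref{rec}) says that
$$(1+zx_i)\psi_i=(\delta+\rho_i)A.$$
On the other hand $\sum_i\Psi_{i,a}=(k-a)\Phi_a$, because an $a$-subset
of $\bS$ omits $k-a$ of its elements. So
$\sum_i\psi_i=(\delta+1)(k-\delta)A$, and $A$ solves (\ref{odeq}).

This argument used only (\ref{gaudin}), and is valid for $k=0$ too. By
Remark \ref{dual} it gives the dual equation for $\sum_bB_bw^b$. Set
$w=1/z$ there and multiply by $1/z$. This turns $w\,d/dw$ into
$-\delta-1$, and gives
$$-\delta(M+\delta)B=-\sum_i\frac{zx_i}{1+zx_i}(\delta+\rho_i)B.$$
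Adding the identity $(N\delta+k)B=\sum_i(\delta+\rho_i)B$, we get
(\ref{odeq}) for $B$.
\end{proof}

\subsection{The Wronskian}
We do not know the numbers $\rho_i$, but the Wronskian of two solutions
of (\ref{odeq}) is determined, up to a constant, without them.

\begin{theorem}\label{wronski}
There is a number $C>0$ such that, for $k-N\le r\le k$,
\begin{equation}\label{W}
\sum_{a-b=r}(a+b+1)A_aB_b=Ce_{k-r}.
\end{equation}
If $q(t)=t^kA(-1/t)$, then $t^kq(t)^{-2}\prod_{i\le N}(t-x_i)$ has a
rational antiderivative, and the sum of the roots of $q$ is
$\lambda/(M+1)$.
\end{theorem}
\begin{proof}
Let $W=B\,\delta A-A\,\delta B=\sum_{a,b}(a+b+1)A_aB_bz^{a-b-1}$. By
Lemma \ref{ode},
$$\delta W=\Bigl(k-1-\sum_i\frac1{1+zx_i}\Bigr)W.$$
Hence $W=Cz^{k-1}\prod_i(1+y_i/z)$, and $C>0$ because $W(1)>0$.
Comparing coefficients gives (\ref{W}). For the second assertion,
substitute $z=-1/t$ in $\delta(B/A)=-W/A^2$, and use (\ref{A1}).
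\end{proof}

\subsection{Inequalities for the coefficients}
The following properties of $\nu$ are proved in Appendix \ref{app}.

\begin{lemma}\label{negdep}
\begin{itemize}
\item[(a)] The polynomials $\Phi$ and $\bar\Phi$ have only real zeros.
\item[(b)] $\E(\eta_i\eta_j)\le\rho_i\rho_j$ for $i\ne j$.
\item[(c)] For every $T\subset[N]$, the variable $|T\setminus\bS|$ is
distributed as a sum of independent Bernoulli variables.
\end{itemize}
\end{lemma}

\begin{lemma}\label{ratio}
We have $e_{k-r}/e_k\le(r+1)A_1^r$ for $1\le r\le k$, and
$e_{k+1}/e_k\le2B_1$.
\end{lemma}
\begin{proof}
By Lemma \ref{negdep}(a), the $\Phi_a$ are the elementary symmetric
functions of $k$ positive numbers, so $(a+1)\Phi_{a+1}\le\Phi_1\Phi_a$.
Therefore
$$A_{a+1}\le\frac{\Phi_1}{M+a+1}A_a\le A_1A_a.$$
Since $2b+r+1\le(r+1)(2b+1)$, equation (\ref{W}) gives
\begin{align*}
Ce_{k-r}&=\sum_b(2b+r+1)A_{b+r}B_b\\
&\le(r+1)A_1^r\sum_b(2b+1)A_bB_b=(r+1)A_1^r\,Ce_k.
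\end{align*}
The second claim is trivial for $k=N$. Otherwise it follows in the same
way from $B_{b+1}\le B_1B_b$.
\end{proof}

\begin{lemma}\label{marg}
For $i\in[N]$,
$$\rho_i\geq\frac{A_1}{A_1+x_i},\qquad 1-\rho_i\geq\frac{B_1}{B_1+y_i}.$$
\end{lemma}
\begin{proof}
By Lemma \ref{negdep}(b),
$\Psi_{i,1}=\sum_{j\ne i}x_j\E(\eta_i\eta_j)\le\rho_i\lambda$. Equation
(\ref{rec}) holds for all rates by continuity, and for $a=1$ it now
gives $(M+1)x_i\rho_i\geq(1-\rho_i)\lambda$. By (\ref{A1}) this is the
first inequality. The second is its dual, since the variables $1-\eta_i$
are also negatively correlated.
\end{proof}

\section{Location of the spectral gap}\label{gap}
\subsection{Comparison with the absorbed chain}
We compare two configurations which differ by moving one particle to
the slowest site.

\begin{lemma}\label{coupling}
Suppose that $\kappa\geq0$, and that for every $(k-1)$-subset $T$ of
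$[N]$ and every $j\in\bar T$,
\begin{equation}\label{kappa}
\sum_{l\in\bar T}h(T+l)\geq\kappa\,h(T+j).
\end{equation}
Then $n\gamma_k\geq\lambda+\kappa x_n$. If $x_n=0$, then
$n\gamma_k=\lambda$.
\end{lemma}
\begin{proof}
For a function $\phi$ of $k$-subsets of $[n]$, and for
$j\in S\subset[N]$, put
$$g(S,j)=\nabla\phi(S,j)=\phi(S)-\phi(S-j+n).$$
Any move of one particle is a composition of at most two moves into or
out of the site $n$, so $\nabla\phi=0$ only if $\phi$ is constant.

We compute $Z\phi(S)-Z\phi(S-j+n)$ by collecting the coefficient of each
rate. All sums below are over $l\in\bar S$. For $i\in S-j$, the moves
$i\to n$ in $S$ and $i\to j$ in $S-j+n$ produce the same set, so the
coefficient of $x_i$ is $Mg(S,j)-\sum_lg(S-i+l,j)$. The coefficient of
$x_j$ is $Mg(S,j)-\sum_lg(S-j+l,l)$, and that of $x_n$ is
$g(S,j)+\sum_lg(S-j+l,l)$. Thus $\nabla Z=\widehat K\nabla$, where for an
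arbitrary function $g$ of the pairs $(S,j)$ we define
\begin{align*}
\widehat Kg(S,j)={}&(MX(S)+x_n)g(S,j)
-\sum_{i\in S-j}x_i\sum_lg(S-i+l,j)\\
&-(x_j-x_n)\sum_lg(S-j+l,l).
\end{align*}
Since $x_n$ is the smallest rate, the off-diagonal entries of
$\widehat K$ are nonpositive, and $e^{-t\widehat K}$ has nonnegative
entries for $t\geq 0$. For $\hat h(S,j)=h(S)$ and $T=S-j$ we have
$$\widehat K\hat h(S,j)=Kh(S)+x_n\sum_{l\in\bar T}h(T+l)
\geq(\lambda+\kappa x_n)\hat h(S,j).$$
Hence $e^{-t\widehat K}\hat h\le e^{-t(\lambda+\kappa x_n)}\hat h$, and by
(\ref{h}),
\begin{equation}\label{contract}
\|\nabla e^{-tZ}\phi\|_\infty\le
(k+1)e^{-t(\lambda+\kappa x_n)}\|\nabla\phi\|_\infty.
\end{equation}
Choose a nonconstant $\phi$ such that $Z\phi-n\gamma_k\phi$ is constant,
and let $t\to\infty$. This proves the inequality.

If $x_n=0$, then $h$, extended by zero to the sets containing $n$, is a
nonconstant eigenfunction of $Z$. So $n\gamma_k\le\lambda$, and the case
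$\kappa=0$ gives equality.
\end{proof}

Together with Theorem \ref{wronski}, this proves Theorem \ref{E}.

To check (\ref{kappa}) we use formula (\ref{h}). Let
$D=|T\setminus\bS|$. Exactly $D+1$ of the $M$ sites $l\in\bar T$ belong
to $\bS$, and $\frac{D+1}{D+1}+\frac{M-D-1}{D+2}=\frac{M+1}{D+2}$.
Therefore
\begin{equation}\label{avg}
\sum_{l\in\bar T}h(T+l)=\E\left(\frac{M+1}{D+2}\right),\qquad
h(T+j)\le\E\left(\frac1{D+1}\right).
\end{equation}

\subsection{Bounds valid for all rates}
\begin{theorem}\label{two}
We have
$$\frac{M+1}2\left(x_n+\frac{e_{k-1}}{e_k}\right)\le n\gamma_k\le
M\left(x_n+\frac{e_{k-1}}{e_k}\right),$$
and neither constant can be improved, for any $n$ and $k$.
\end{theorem}
\begin{proof}
By (\ref{avg}) and $D+2\le2(D+1)$, we may take $\kappa=(M+1)/2$ in Lemma
\ref{coupling}. By (\ref{A1}) and Lemma \ref{ratio} with $r=1$, we have
$\lambda\geq\frac{M+1}2e_{k-1}/e_k$. This gives the lower bound.

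For the upper bound we may assume, by continuity, that $x_n>0$. The
test function $\eta_n$ gives
$$n\gamma_k\le\frac{\sum_S\pi(S)\,\eta_n(S)\,Z\eta_n(S)}
{\pi(n\in S)\,\pi(n\notin S)}
=\frac{Mx_n}{\pi(n\notin S)}
=Mx_n\,\frac{e_k+e_{k-1}/x_n}{e_k}.$$

If all rates equal $1$, then $e_{k-1}/e_k=k/M$ and the upper bound is
attained. For the lower constant, let $x_n=0$, $x_1=\dots=x_k=1$ and
$S_0=[k]$. By Lemmas \ref{pd} and \ref{KR}, the map $\xi\mapsto\xi K$ is
self-adjoint for the inner product $\xi R\zeta^T$. Testing with the
point mass at $S_0$ gives
$$n\gamma_k=\lambda\le\frac{(KR)(S_0,S_0)}{R(S_0,S_0)}=\frac{M+1}2\,k.$$
As the remaining rates tend to infinity, $e_{k-1}/e_k\to k$.
\end{proof}

\begin{remark}
Any two configurations are joined by at most $2k$ moves into or out of
the site $n$. So (\ref{contract}) and Theorem \ref{two} show that, from
any initial state, the total variation distance to equilibrium at time
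$t$ is at most $2k(k+1)e^{-\gamma_kt/2}$. The mixing time is thus
$O(\log(k+1)/\gamma_k)$ with an absolute constant, whatever the rates.
\end{remark}

\subsection{The asymptotic value of the gap}
We need the local limit theorem in the following form, due to Platonov;
see \cite{pitman}.

\begin{fact}\label{llt}
If $\Sigma$ is a sum of independent Bernoulli variables, with mean $\mu$
and variance $\sigma^2>0$, then for all integers $r$,
$$\sigma\,\Prob(\Sigma=r)=\frac1{\sqrt{2\pi}}
e^{-(r-\mu)^2/(2\sigma^2)}+O(1/\sigma),$$
with an absolute implied constant.
\end{fact}

\begin{theorem}\label{asym}
Let $k<N$, and let $\theta$ and $\sigma$ be given by (\ref{theta}). If
$\sigma$ exceeds an absolute constant, then
$$n\gamma_k=M(x_n+\theta)\bigl(1+O(\sigma^{-1}\log\sigma)\bigr),$$
with an absolute implied constant.
\end{theorem}
\begin{proof}
Let $\Sigma$ be a sum of independent Bernoulli variables with means
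$\theta/(\theta+x_i)$, $i\le N$. It has mean $k$ and variance
$\sigma^2\le k$, and $\Prob(\Sigma=r)$ is proportional to $e_r\theta^r$.
By Fact \ref{llt},
\begin{equation}\label{ratios}
\frac{e_{k-1}}{e_k}=\theta\,(1+O(1/\sigma)),\qquad
\frac{e_{k+1}}{e_k}=\frac{1+O(1/\sigma)}\theta.
\end{equation}
The upper bound now follows from Theorem \ref{two}.

Let $r=\lfloor\sigma\rfloor$. Since $e^{-1/2}>1/2$, Fact \ref{llt} also
gives $e_{k-r}/e_k\geq\theta^r/2$ for large $\sigma$. By Lemma
\ref{ratio},
\begin{equation}\label{lam}
\frac\lambda{M+1}=A_1\geq\frac\theta{(2r+2)^{1/r}}
=\theta\bigl(1-O(\sigma^{-1}\log\sigma)\bigr).
\end{equation}
By Lemma \ref{coupling}, it remains to show that (\ref{kappa}) holds
with $\kappa=(M+1)(1-O(\sigma^{-2}))$.

For large $\sigma$, (\ref{ratios}), (\ref{lam}) and Lemma \ref{ratio}
give $A_1\geq\theta/3$ and $B_1\geq1/(3\theta)$. Lemma \ref{marg} then
yields
$$\rho_i\geq\frac{\theta}{3(\theta+x_i)},\qquad
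1-\rho_i\geq\frac{x_i}{3(\theta+x_i)}.$$
Fix $T$, and let $m=\E(D)$, with $D$ as in (\ref{avg}). Then
$m=\sum_{i\in T}(1-\rho_i)$ and $m+1=\sum_{i\in\bar T}\rho_i$, so
$$2m+1\geq\sum_{i=1}^N\rho_i(1-\rho_i)\geq\sigma^2/9.$$
By Lemma \ref{negdep}(c), $\E(s^D)\le e^{-m(1-s)}$ for $0\le s\le1$.
Consequently
$$\E\left(\frac1{D+1}-\frac1{D+2}\right)=\int_0^1(1-s)\E(s^D)\,ds
\le\frac1{m^2}\le\frac{m+1}{m^2}\,\E\left(\frac1{D+1}\right),$$
where the last step is Jensen's inequality. Since
$(m+1)/m^2=O(\sigma^{-2})$ uniformly in $T$, the required value of
$\kappa$ follows from (\ref{avg}).
\end{proof}

\section{Learning in teams}\label{learn}
From now on $x_n=0$, so that $\gamma_k=\lambda/n$. Let $\tau_k$ be the
time at which a team of $k$ students reaches $R_n$, starting from the
uniform distribution $\omega$ on $k$-subsets of $[N]$.

\subsection{Fixed overlaps}
\begin{theorem}\label{time}
For all $t\geq0$,
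$$\frac{e^{-\gamma_kt}}{k+1}\le\Prob(\tau_k>t)\le e^{-\gamma_kt},
\qquad \Prob(\tau_k>t)\le\Prob(\tau_1>t)^k.$$
In particular $\gamma_k\geq k\gamma_1$.
\end{theorem}
\begin{proof}
We have $\Prob(\tau_k>t)=\omega e^{-tK/n}\one$. Replacing $\one$ by $h$
and using (\ref{h}) gives the lower bound. The vector $R\omega^T$ is
constant by symmetry, so
$$\Prob(\tau_k>t)=\frac{\omega e^{-tK/n}R\omega^T}{\omega R\omega^T}
\le e^{-\lambda t/n},$$
because $K$ is self-adjoint for the inner product $\xi R\zeta^T$.

For the comparison, let $u_i=u_i(t)$ be the probability that a single
student who starts at $R_i$ has not reached $R_n$ by time $t$. Then
$u_n=0$ and $n\dot u_i=-x_i\sum_{j\le n}(u_i-u_j)$. He waits an
exponential time of rate $x_i$ and then restarts uniformly in $[n]$.
Hence, for $i,j\le N$, $x_i\le x_j$ implies $u_i\geq u_j$. The function
$U(S)=\prod_{i\in S}u_i$ therefore satisfies
$$n\dot U(S)+KU(S)=\sum_{\{i,j\}\subset S}
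(u_i-u_j)(x_ju_i-x_iu_j)\,U(S-i-j)\geq0.$$
As $U=\one$ at time $0$ and $e^{-tK/n}$ has nonnegative entries, we get
$e^{-tK/n}\one\le U$. Finally,
$\omega U\le(\frac1N\sum_{i\le N}u_i)^k$ by Maclaurin's inequality.
\end{proof}

\subsection{Random overlaps}
Let $x_1,\dots,x_N$ be independent, with a density $f$ on $[0,1]$ such
that $f(x)\sim cx^\beta$ at $0$, where $c>0$ and $\beta>-1$. The function
$$F(s)=\int_0^1\frac s{s+x}f(x)\,dx$$
is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$. As $s\to0$,
\begin{equation}\label{F}
F(s)\sim\begin{cases}
cs\log(1/s),&\beta=0,\\
s\,\E(1/x),&\beta>0,\\
c\pi s^{1+\beta}/\sin(\pi|\beta|),&-1<\beta<0.
\end{cases}
\end{equation}
For $\beta>0$ this is monotone convergence. For $\beta\le0$ the range
$x>\epsilon$ contributes only $O(s)$, so $f$ may be replaced by
$cx^\beta$. The last constant comes from
$\int_0^\infty v^\beta(1+v)^{-1}dv=\pi/\sin(\pi|\beta|)$.

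\begin{theorem}\label{random}
Suppose that $k\to\infty$ and $\limsup k/n<1$. Then, in probability,
$$\gamma_k\sim\left(1-\frac kn\right)F^{-1}\left(\frac kN\right).$$
If $k/n\to0$, this gives the three formulas of Theorem \ref{A}.
\end{theorem}
\begin{proof}
The numbers $s_n=F^{-1}(k/N)$ are bounded. Fix $a>1$. The ratio
$F(as)/F(s)$ is continuous, lies in $(1,a]$, and by (\ref{F}) tends to
$a^{\min(1,1+\beta)}>1$ at $0$. So there is an $\epsilon>0$ such that,
for all large $n$,
$$NF(s_n/a)\le(1-2\epsilon)k,\qquad(1+2\epsilon)k\le NF(as_n)\le ak.$$
The increasing random function $\Lambda(s)=\sum_{i\le N}s/(s+x_i)$ has
mean $NF(s)$, and its variance is at most its mean. By Chebyshev's
inequality, with probability tending to one,
$$\Lambda(s_n/a)\le(1-\epsilon)k,\qquad\Lambda(as_n)\geq(1+\epsilon)k.$$
Since $\Lambda(\theta)=k$ and $a$ is arbitrary, $\theta/s_n\to1$ in
probability.

A termwise comparison shows that
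$\sigma^2\geq\Lambda(2\theta)-\Lambda(\theta)$. Taking $a=3/2$ above, we
get $\sigma^2\geq\epsilon k$ with probability tending to one. Now apply
Theorem \ref{asym}. The last assertion follows by inverting (\ref{F}).
\end{proof}

\begin{remark}
In the three cases of (\ref{F}), $\gamma_1$ has order $1/(n\log n)$,
$1/n$ and $n^{-1/(1+\beta)}$, respectively \cite{kr}. So for
$k\to\infty$, $k=o(n)$, the gain $\gamma_k/(k\gamma_1)$ over independent
students has order
$$\frac{\log n}{\log(n/k)},\qquad1,\qquad k^{|\beta|/(1+\beta)}.$$
This compares exponential rates, that is, learning times in the limit
$\Delta\to0$.
\end{remark}

\appendix

\section{Negative dependence of the quasi-stationary distribution}
\label{app}
A polynomial is \emph{stable} if it does not vanish when all its
variables lie in the open upper half-plane. For a measure $\xi$ on
$k$-subsets of $[N]$, let
$$Q_\xi(w)=\sum_S\xi(S)\prod_{j\in\bar S}w_j.$$
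We show that $Q_\nu$ is stable.\footnote{The scheme of the proof, one
elementary generator at a time and then Trotter's formula, is the one
used in \cite{bbl} for symmetric exclusion. A general criterion for
generators of stability-preserving semigroups is given in \cite{wei}.
The case we need is short, so we prove it directly.} We use two standard
facts; see \cite{bbl,wagner}.
\begin{itemize}
\item[i)] The class consisting of the stable polynomials and zero is
closed under differentiation, identification of variables, substitution
of real values for variables, and limits of bounded degree.
\item[ii)] If the generating polynomial of a random set is stable, the
indicators of its elements are pairwise negatively correlated.
\end{itemize}

\begin{lemma}\label{trunc}
If $P=\sum_{l=0}^mP_lw^l$ is stable, where $m\geq1$ and the $P_l$ are
polynomials in the other variables, then $P_0+P_1w$ is stable or zero.
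\end{lemma}
\begin{proof}
The polynomial $w^mP(-1/w)$ is stable. Differentiating $m-1$ times shows
that $mP_0w-P_1$ is stable or zero. Now replace $w$ by $-1/(mw)$ and
multiply by $-w$.
\end{proof}

\begin{lemma}\label{stable}
The polynomial $Q_\nu$ is stable.
\end{lemma}
\begin{proof}
The function $K_i\phi$ is supported on the sets containing $i$, and on
such functions $K_i$ is multiplication by $M$. So $K_i^2=MK_i$, and
$$e^{-tK_i}=I-\frac{1-s}MK_i,\qquad s=e^{-Mt}.$$
Suppose that $Q_\xi=Q_0+w_iQ_1$ is stable, where $Q_0$ and $Q_1$ do not
involve $w_i$. The polynomial of $\xi e^{-tK_i}$ is
\begin{equation}\label{step}
sQ_0+w_i\Bigl(Q_1+\frac{1-s}M\sum_{j\ne i}
\frac{\partial Q_0}{\partial w_j}\Bigr).
\end{equation}
In $sQ_\xi$ substitute $w_i/s$ for $w_i$, and $w_j+\frac{1-s}{Ms}w_i$ for
each $w_j$ with $j\ne i$. For $t\geq0$ the result is stable, and its part
of degree at most one in $w_i$ is (\ref{step}). This part is nonzero
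because $e^{-tK_i}$ is invertible, so it is stable by Lemma \ref{trunc}.

By Trotter's formula and i), $e^{-tK}$ also preserves stability. Start
from a point mass $\xi$, whose polynomial is a monomial. As $K$ is
irreducible, $e^{\lambda t}\xi e^{-tK}$ converges to a positive multiple
of $\nu$, and i) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{negdep}]
We have $\bar\Phi(z)=Q_\nu(1+zy_1,\dots,1+zy_N)$ and
$$\Phi(z)=Q_\nu\left(\frac1{1+zx_1},\dots,\frac1{1+zx_N}\right)
\prod_{i=1}^N(1+zx_i).$$
By Lemma \ref{stable}, $\bar\Phi$ has no zeros in the upper half-plane
and $\Phi$ has none in the lower one. Both have real coefficients, which
gives (a). Part (b) is ii) applied to $\bar\bS$. For (c), set $w_j=s$
for $j\in T$ and $w_j=1$ otherwise. By i), the resulting polynomial
$\E(s^{|T\setminus\bS|})$ has only real zeros. They are nonpositive, so
it is a product of generating functions of Bernoulli variables.
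\end{proof}

\end{document}
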